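# Clustering in a 3d Pareto Front: p-median is solvable in $N^{O(\sqrt K)}$ time on convex fronts, but encodes $K/2$-Clique on general fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $K$ representatives among $N$ non-dominated solutions by p-median clustering takes polynomial time with two objectives, and is NP-hard with three. As $K$ is small in applications, the question for three objectives is whether one can beat the enumeration of all selections. This paper shows that the answer depends on the shape of the front. A point is supported if it minimizes a positive weighted sum of the objectives, and a front is convex if all its points are supported. On convex or concave 3d fronts, Euclidean p-median, k-medoids and their weighted and penalized variants, with centers among the given points, are solved exactly in $N^{O(\sqrt K)}$ arithmetic operations. With $m$ unsupported points, the bound is $2^{O(m)}N^{O(\sqrt K)}$. In contrast, $k$-Clique reduces to p-median and to k-medoids with $K=2k$, on 3d fronts that are arbitrarily close to planar and whose unsupported points lie on one line segment. On such fronts, no algorithm has an exponent in $o(K)$ unless Clique has one in $o(k)$.

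**Keywords:** Clustering algorithms; p-median problem; k-medoids; parameterized complexity; planar separators; three-objective optimization; Pareto front

## 1 Introduction

A multi-objective solver often returns far more non-dominated solutions than a decision maker can examine. The p-median problem selects $K$ of these $N$ solutions, minimizing the total distance from the solutions to their nearest representatives.

Dupin, Talbi and Nielsen [7] proved that this problem is polynomial for two objectives. They also observed that it is NP-hard for three, since every planar instance is a 3d Pareto front. This leaves the dependence on $K$ undecided, although $K$ is the small parameter of the application. There is reason to hope for $N^{O(\sqrt K)}$ time. A 3d front lies on a surface, and this bound is known both for planar p-median [5] and for hypervolume subset selection on every 3d front [3].

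This paper proves that the bound holds on convex fronts, which include those of linear and convex programs. It then proves that one segment of unsupported points suffices to encode Clique with a parameter linear in $K$.

| Pareto front | p-median | Reference |
|---|---|---|
| 2 objectives | polynomial | [7] |
| 3 objectives, convex or concave | $N^{O(\sqrt K)}$ | Theorem 1 |
| 3 objectives, $m$ unsupported points | $2^{O(m)}N^{O(\sqrt K)}$ | Corollary 1 |
| 3 objectives, unsupported points on one segment | encodes $K/2$-Clique | Theorem 2 |
| 4 objectives, inside a hyperplane | encodes $K/2$-Clique | Section 6.1 |

Section 2 fixes the notation, and section 3 reviews earlier work. Section 4 establishes the geometric results, from which section 5 derives the algorithm and the lower bound. Section 6 examines the hypotheses and compares p-median with p-center. Section 7 concludes. The more elementary proofs are in the Appendix.

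## 2 Problem statement and notation

Three objectives are minimized. A set $E\subset\mathbb R^3$ of $N$ points is a *Pareto front* if no two distinct points $x,y\in E$ satisfy $x\le y$ coordinatewise. A point $s\in E$ is *supported* if some vector $\nu_s$ with three positive coordinates satisfies

$$\forall t\in E,\qquad \langle \nu_s,t-s\rangle\ge 0. \tag{1}$$

The front is *convex* if all its points are supported, and *concave* if $-E$ is convex. Since $x\mapsto -x$ is an isometry, the concave case reduces to the convex one.

Any finite set $E$ of non-dominated objective vectors of a convex program is a convex front. Indeed, no point of $E$ is dominated within $\operatorname{conv}(E)$, and every non-dominated point of a polytope minimizes a positive weighted sum over it [11].

A set is *$\delta$-flat* if some unit vector $\nu$ satisfies $|\langle \nu,x-y\rangle|\le\delta\|x-y\|$ for all its points $x,y$. Projecting along $\nu$ then shortens distances by a factor no smaller than $\sqrt{1-\delta^2}$.

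Distances are Euclidean, with $d(x,S)=\min_{s\in S}\|x-s\|$ and $d(x,\emptyset)=\infty$. Given candidates $A\subseteq E$ and nondecreasing functions $\varphi_x:[0,\infty]\to\mathbb R\cup\{\infty\}$, the selection problem is

$$\min_{S\subseteq A,\ |S|\le K}\ \sum_{x\in E}\varphi_x\big(d(x,S)\big). \tag{2}$$

The *p-median* problem is the case $A=E$ and $\varphi_x(r)=r$, which is equivalent to the partition formulation of [7]. The *k-medoids* problem has $\varphi_x(r)=r^2$. Weights and penalties are also special cases of (2).

As in [5, 7], the upper bounds charge unit time for arithmetic, comparisons and evaluations of $\varphi_x$. The lower bound is a reduction in the bit model from $k$-Clique, which asks whether a graph has $k$ pairwise adjacent vertices.

## 3 State-of-the-art

### 3.1 Selecting points in Pareto fronts

For two objectives, optimal p-median clusters are intervals of the front [7], and the min-max p-center problem is solvable in $O(N\log N)$ time [4]. For three objectives, both problems inherit the NP-hardness of the planar case [15]. Subset selection is also NP-hard in 3d for the hypervolume [3] and for the integral R2 indicator [8]. To our knowledge, no exponent sublinear in $K$ was known for p-median on curved convex fronts.

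### 3.2 Exact clustering in low dimension

Marx and Pilipczuk [14] solve planar location problems in $N^{O(\sqrt K)}$ time by guessing separators in the Voronoi diagram of an optimal solution. Cohen-Addad, de Mesmay, Rotenberg and Roytman [5] apply this method to planar p-median. Algorithm 1 below follows their scheme.

What must be established here is planarity, because distances are measured through space and not along the front. Shewchuk [16] and Khoury [12] prove a related star-shape property for Voronoi cells on densely sampled smooth surfaces. Proposition 1 needs neither smoothness nor density.

For lower bounds, [5] obtains an exponent linear in $K$ for p-median in $\mathbb R^4$, and in $\mathbb R^3$ when penalties are allowed. Both results use a prescribed set of candidates. Bai, Fomin and Xu [2] obtain a linear exponent for continuous k-means in $\mathbb R^3$. These statements concern unrestricted point sets. Theorem 2 needs no penalties, weights or prescribed candidates, and it holds on almost planar Pareto fronts.

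The reduction borrows two ideas. Points on two skew lines classically have a quadratic Voronoi diagram (see [9]), and [5] places replicated clients on Voronoi faces. Since a refutation of the Exponential Time Hypothesis has been announced (see [2]), we follow [2] and state the lower bound directly in terms of Clique.

## 4 Intermediate results

In sections 4.1 to 4.3, $E$ is a convex front with $N\ge3$. Sections 4.4 and 4.5 prepare the lower bound.

### 4.1 Voronoi cells on a convex front

Let $P=\operatorname{conv}(E)+\mathbb R^3_{\ge0}$, and let $\Sigma$ be its boundary. By (1), $E\subset\Sigma$. The polyhedron $P$ is defined by finitely many inequalities $\langle n_f,z\rangle\ge c_f$ with nonzero $n_f\ge0$. For a vector $\nu$ with positive coordinates, set

$$\mu_\nu(z)=\min_f\frac{\langle n_f,z\rangle-c_f}{\langle n_f,\nu\rangle}.$$

This function is continuous, nonnegative on $P$, and zero exactly on $\Sigma$. The line through $z$ parallel to $\nu$ meets $\Sigma$ only at $z-\mu_\nu(z)\nu$. In particular, $\Sigma$ is homeomorphic to the plane.

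The next statement replaces the interval property of the 2d case.

**Proposition 1 (Connected cells).** *Let $S\subseteq E$, let $x\in\Sigma$, and let $s$ be a point of $S$ nearest to $x$. There is a path in $\Sigma$ from $s$ to $x$ whose points, except possibly $x$, are strictly closer to $s$ than to any other point of $S$.*

**Proof.** For $\tau\in[0,1]$, put $z_\tau=(1-\tau)s+\tau x\in P$ and $y_\tau=z_\tau-\mu_{\nu_s}(z_\tau)\nu_s$. This is a path in $\Sigma$ with $y_0=s$ and $y_1=x$.

Let $t\in S\setminus\{s\}$. The function $g(y)=\|y-t\|^2-\|y-s\|^2$ is affine, with gradient $-2(t-s)$. Hence

$$g(y_\tau)=(1-\tau)\|s-t\|^2+\tau g(x)+2\mu_{\nu_s}(z_\tau)\langle\nu_s,t-s\rangle .$$

All three terms are nonnegative, and the first is positive for $\tau<1$. ∎

### 4.2 One planar graph for all selections

Consider the arrangement formed by the facet planes of $P$ and the bisector planes of all pairs of points of $E$. Its relatively open faces contained in $\Sigma$ are called *pieces*. There are $O(N^6)$ pieces, they partition $\Sigma$, and they can be computed in polynomial time.

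For a piece $v$, sort $E$ by distance from a point of $v$, breaking ties by index. The resulting order $<_v$ does not depend on the chosen point. For $s\in S\subseteq E$, the *cell* $V_S(s)$ is the set of pieces $v$ for which $s$ is the $<_v$-first element of $S$. Distinct points of $E$ lie in distinct pieces, so each is identified with its piece. Thus $s\in V_S(s)$.

**Proposition 2.** *One can compute in polynomial time a plane triangulation $H$ whose vertices are the pieces, and for each $s\in E$ a spanning tree $T_s$ of $H$, with the following property. Whenever $s\in S\subseteq E$ and $v\in V_S(s)$, the path $T_s[v]$ from $v$ to $s$ in $T_s$ lies in $V_S(s)$.*

The proof is in the Appendix. The trees do not depend on $S$, so an algorithm can guess their paths without knowing the solution.

### 4.3 Balanced separators

We use the theorem of Lipton and Tarjan [13]. A planar graph with $n$ nonnegatively weighted vertices has a set of at most $\sqrt{8n}$ vertices whose removal leaves components each carrying at most $2/3$ of the total weight.

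**Proposition 3.** *Let $S\subseteq E$ with $|S|=k\ge3$. There is a set $Y$ of at most $42\sqrt k$ pairs $(s,v)$, with $s\in S$ and $v\in V_S(s)$, having the following property. If $X$ is the union of the paths $T_s[v]$ for $(s,v)\in Y$, then each component of $H-X$ contains at most $2k/3$ points of $S$.*

**Proof.** The restrictions of the trees $T_s$ to the cells $V_S(s)$ form a spanning forest $F$ of $H$ with $k$ trees.

*Reduction to size $O(k)$.* Start from $J=H$. The *size* of a face of $J$ is the number of occurrences of edges outside $F$ on its boundary walk. Initially all sizes are at most 3. While an edge outside $F$ separates a face of size at most 2 from another face, delete that edge. The graph stays connected, and the merged face has size at most $2+3-2=3$.

At the end, $J$ is not a tree, since its only face would have size $2(k-1)\ge4$. So the boundary of each face contains a cycle. This cycle has an edge outside $F$, which separates two distinct faces. As no deletion is possible, every face has size exactly 3.

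Contract $F$ in $J$. The result is a connected plane multigraph $M$ on $S$ whose faces have length 3. By Euler's formula, it has $3k-6$ edges and $2k-4$ faces.

*Choice of $Y$.* Let $I$ be the incidence graph of the vertices, edges and faces of $M$. It is planar, being the barycentric subdivision of $M$, and it has fewer than $6k$ nodes. Give weight 1 to the nodes in $S$ and weight 0 to the others. The separator theorem gives a set $Z$ of at most $7\sqrt k$ nodes such that each component of $I-Z$ contains at most $2k/3$ points of $S$.

Let $Z'$ be the set of edges of $M$ that belong to $Z$ or bound a face in $Z$. For each endpoint $v$, in $H$, of an edge of $Z'$, put into $Y$ the pair $(s,v)$ with $v\in V_S(s)$. Add the pair $(s,s)$ for each $s\in S\cap Z$. Then $|Y|\le6|Z|\le42\sqrt k$. Let $S_0$ be the set of first entries of these pairs.

*Separation.* Suppose $s,s'\in S$ are connected in $H-X$. Then $s,s'\notin S_0$, and they lie in one face of the plane graph formed by the chosen paths and $Z'$. Complete these paths to the full trees of $F$ rooted in $S_0$. This only attaches pendant edges, so it splits no face. After contracting $F$, the points $s,s'$ therefore lie in one face $U$ of the subgraph $(S_0,Z')$ of $M$.

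The set $U$ is a connected union of vertices, open edges and open faces of $M$. It contains no vertex or edge from $Z$. A face in $Z$ is itself a face of $(S_0,Z')$ and contains no vertex, so it is disjoint from $U$. The elements of $M$ inside $U$ thus form a connected subgraph of $I-Z$ containing $s$ and $s'$. ∎

### 4.4 A complete bipartite layout on an almost flat front

Fix $k\ge2$ and a rational $\delta\in(0,1/4]$. In the lower bound, a *constant* is a positive rational computable from $k$ and $\delta$. Coordinates $(\xi,y,z)$ refer to the orthonormal frame

$$e_1=\tfrac13(2,1,-2),\qquad e_2=\tfrac13(2,-2,1),\qquad e_3=\tfrac13(1,2,2).$$

Let $h=\delta/2$, and let $\eta,\varepsilon>0$ with $(k+1)\eta\le1/4$. The *layout* consists of $2k$ *sites*

$$a_i=(i\eta,\,0,\,0),\qquad b_j=(j,\,\varepsilon j,\,-h)\qquad(1\le i,j\le k)$$

and $2k^2$ *ports* $p=p_{ij\sigma}=(\xi_p,\ w_p/\varepsilon,\ z_p)$, where $\sigma=\pm1$ and

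$$\xi_p=\Big(i+\frac\sigma4\Big)\eta,\qquad w_p=j+\frac1{8i+2\sigma},$$

$$2hz_p=\frac{\eta^2}{16}-h^2-\varepsilon^2j^2+2jw_p-j^2+2j\xi_p-\xi_p^2. \tag{3}$$

**Proposition 4.** *There are constants $\eta,\varepsilon$ for which the layout points are distinct and satisfy:*

*(a) Each port $p=p_{ij\sigma}$ is at the same distance $r_p$ from $a_i$ and $b_j$, and strictly farther from all other sites.*

*(b) Any two layout points $x\neq x'$ satisfy $|\langle e_3,x-x'\rangle|<\delta\|x-x'\|$.*

*(c) Each port and each $b_j$ minimizes over the layout some form $z-\kappa y$ with $|\kappa|\le\delta$. Each $a_i$ maximizes $z-\delta y$ over the layout.*

The proof is in the Appendix.

### 4.5 Encoding Clique with absolute values

Let $G$ be a graph on $\{1,\dots,n\}$, with $n\ge2$. A number is *polynomially bounded* if its absolute value is at most a constant times $n^c$, where $c$ is independent of $k$ and $\delta$.

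Each site $s$ receives a variable $u_s$, with domain $D_{a_i}=\{1,\dots,n\}$ or $D_{b_j}=\{n,2n,\dots,n^2\}$. Let $D=\prod_sD_s$. A pair $(i,i)$ is *satisfied* if $u_{a_i}=u_{b_i}/n$. A pair $(i,j)$ with $i\ne j$ is satisfied if $u_{a_i}$ and $u_{b_j}/n$ are adjacent in $G$. Let $\operatorname{viol}(u)$ count the unsatisfied pairs. Then $G$ has a $k$-clique if and only if $\operatorname{viol}(u)=0$ for some $u\in D$.

**Lemma 1.** *Let $\Lambda\subset\mathbb R$ be finite with $|\Lambda|\ge2$, and let $g:\Lambda\to\mathbb R$ have a convex piecewise linear interpolant. There are weights $\omega_t\ge0$ such that $g(\tau)-\sum_{t\in\Lambda}\omega_t|\tau-t|$ is the same for all $\tau\in\Lambda$. Their sum is the largest absolute slope of the interpolant.*

For a port $p=p_{ij\sigma}$, define

$$\alpha_p=i\eta-\xi_p=-\sigma\eta/4,\qquad \beta_p=j-\xi_p\in[1/2,k],\qquad \ell_p(u)=\beta_pu_{b_j}-\alpha_pu_{a_i},$$

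and let $\Lambda_p=\ell_p(D)$.

**Proposition 5.** *One can compute constants $q_s$, and polynomially bounded rationals $\bar u_s$ and $\omega_{p,t}\ge0$, such that the concave function*

$$\Gamma(u)=\sum_{p=p_{ij\sigma}}\ \sum_{t\in\Lambda_p}\omega_{p,t}\big(\alpha_pu_{a_i}+\beta_pu_{b_j}-|\ell_p(u)-t|\big)$$

*makes $\Gamma(u)+\sum_sq_s(u_s-\bar u_s)^2-\operatorname{viol}(u)$ independent of $u\in D$.*

**Proof.** Since $\beta_pn>|\alpha_p|(n-1)$, the value $\ell_p(u)$ determines both $u_{a_i}$ and $u_{b_j}$ on $D$. For $\sigma=+1$, let $\chi_p(t)\in\{0,1\}$ indicate that the value $t$ corresponds to an unsatisfied pair. For $\sigma=-1$, let $\chi_p=0$.

Let the constant $Q$ be a common denominator of all $\alpha_p,\beta_p$, and set

$$g_p(t)=kQ^2t^2/\beta_p-\chi_p(t)\qquad(t\in\Lambda_p).$$

Consecutive elements of $\Lambda_p$ differ by at least $1/Q$. At an interior node, the slope of the interpolated quadratic term thus increases by at least $2Q$. The slope of the interpolant of $\chi_p$ changes by at most $2Q$. So Lemma 1 applies to $g_p$, and gives polynomially bounded weights $\omega_{p,t}$.

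On $D$, the two ports of the pair $(i,j)$ contribute to $\Gamma$ the indicator that this pair is unsatisfied, plus an affine function, minus $kQ^2$ times

$$\frac{\ell_{+}^2}{\beta_+}+\frac{\ell_{-}^2}{\beta_-}=(\beta_++\beta_-)\,u_{b_j}^2+\frac{\eta^2}{16}\Big(\frac1{\beta_+}+\frac1{\beta_-}\Big)u_{a_i}^2 .$$

Here the subscripts give the sign $\sigma$, and the mixed terms $\pm\frac\eta2u_{a_i}u_{b_j}$ have cancelled. Sum over all pairs and complete the square in each variable. ∎

## 5 Algorithm and lower bound

### 5.1 Convex and concave fronts

Compute $H$ and the trees $T_s$ once. For $C\subseteq E$, Algorithm 1 minimizes $\sum_{x\in C}\varphi_x(d(x,S))$ over the sets $S\subseteq C\cap A$ with $|S|\le k$.

**Algorithm 1:** Solve$(C,k,\varphi)$

1. Let *best* be the least cost of a set $S\subseteq C\cap A$ with $|S|\le\min(k,2)$. If $k\le2$, return *best*.
2. For each set $Y\subseteq(C\cap A)\times V(H)$ of at most $42\sqrt k$ pairs, whose set $S_0$ of first entries has $|S_0|\le k$:
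   - Let $X=\bigcup_{(s,v)\in Y}T_s[v]$ and $\varphi'_x(r)=\varphi_x(\min(r,d(x,S_0)))$.
   - Let $C_1,C_2,\dots$ be the nonempty intersections of $C$ with the components of $H-X$.
   - Compute $c_{l,k'}=$ Solve$(C_l,k',\varphi')$ for all $l$ and all integers $0\le k'\le2k/3$.
   - By dynamic programming over $l$, minimize $\sum_lc_{l,k_l}$ subject to $\sum_lk_l\le k-|S_0|$.
   - Add $\sum_{x\in C\cap X}\varphi_x(d(x,S_0))$, and update *best* if the total is smaller.
3. Return *best*.

**Theorem 1.** *Let $E\subset\mathbb R^3$ be a convex or concave Pareto front of $N$ points. Problem (2), and in particular p-median and k-medoids, can be solved to optimality with $N^{O(\sqrt K)}$ arithmetic operations and polynomial space.*

**Proof.** We prove the correctness of Algorithm 1 by induction on $k$.

Each total in step 2 comes from $S_0$ and from selections $S_l\subseteq C_l\cap A$. Their union is feasible. As the $\varphi_x$ are nondecreasing, its cost is at most that total. So the output is at least the optimum.

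Conversely, let $S$ be optimal. If $|S|\le2$, step 1 finds it. Otherwise, take $Y$ from Proposition 3 and put $S_l=S\cap C_l$. The set $X$ contains $S_0$ and lies in the cells of $S_0$. So the sets $S_l$ partition $S\setminus S_0$, and each has at most $2k/3$ points.

Let $x\in C$ lie in the cell $V_S(s)$, so that $s$ is a nearest center of $x$. If $s\notin S_0$, this cell is connected and disjoint from $X$, so $x$ and $s$ lie in the same $C_l$. Every point can therefore be served by a nearest center of $S$, and the total for $Y$ is at most the optimum.

Since $H$ has $O(N^6)$ vertices, the running time satisfies $T(k)\le N^{O(\sqrt k)}\,T(\lfloor2k/3\rfloor)$. The exponents form a geometric series, so $T(K)=N^{O(\sqrt K)}$. Each of the $O(\log K)$ recursion levels uses polynomial space. An optimal selection is obtained by storing minimizers. ∎

**Corollary 1.** *On a 3d Pareto front with $m$ unsupported points, problem (2) can be solved with $2^{O(m)}N^{O(\sqrt K)}$ arithmetic operations.*

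**Proof.** Let $E_1$ be the set of unsupported points. Enumerate the at most $2^m$ choices of $S\cap E_1$. Deduct each choice from the budget and absorb it into the $\varphi_x$, as in step 2.

Run Algorithm 1 on the convex front $E\setminus E_1$, with one change. Each call returns, for every subset of $E_1$, the optimum when that subset must also be served. The dynamic program of step 2 now also distributes the subset among $S_0$ and the $C_l$. In the correctness proof, each additional point goes to the part containing its nearest center. The number of calls is unchanged, and the work per call grows by a factor $O(3^m)$. ∎

### 5.2 Fronts with one unsupported segment

**Theorem 2.** *Fix a rational $\delta\in(0,1/4]$. Given a graph $G$ with $n$ vertices and $k\ge2$, one can construct a set $E\subset\mathbb Q^3$ and an integer $B$ in time $f(k)n^c$, with $f$ computable and $c$ absolute, such that for $K=2k$:*

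1. *$E$ is a $\delta$-flat Pareto front.*
2. *Outside one line segment, all points of $E$ are supported. Those on the segment maximize a positive weighted sum over $E$.*
3. *If $G$ has a $k$-clique, some $K$ points of $E$ have p-median cost at most $B$. Otherwise, every set of $K$ points of $\mathbb R^3$ has p-median cost at least $B+1$.*

*The same statement holds for the k-medoids cost, with centers restricted to $E$ in both cases.*

**Proof.** We treat p-median here. The changes for k-medoids are in the Appendix.

*Step 1: a weighted instance.* Apply Lemma 1 to $t\mapsto q_s(t-\bar u_s)^2$ on $D_s$, obtaining weights $\omega_{s,t}$. By Proposition 5, for a suitable rational $\Phi_0$ the function

$$\Phi(u)=\Gamma(u)+\sum_s\sum_{t\in D_s}\omega_{s,t}|u_s-t|-\Phi_0$$

equals $\operatorname{viol}(u)$ on $D$. It is concave on each box bounded by consecutive values of the domains. Its minimum over $\operatorname{conv}(D)$ is therefore attained on $D$. This minimum is 0 if $G$ has a $k$-clique, and at least 1 otherwise.

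For a small $\lambda>0$ and a large $W$, create the following weighted points.

- **Selectors.** For each site $s$ and each $t\in D_s$, the point $s+\lambda te_1$ has weight $\omega_{s,t}$. These points span a segment $I_s$ of length $L_s$. Its two endpoints, the *anchors*, each receive an additional weight $W$.
- **Test points.** For each port $p$ and each $t\in\Lambda_p$, the point $p+\lambda\theta e_1$ with $\theta=t/(\beta_p-\alpha_p)$ has weight $2r_p\omega_{p,t}$. Note that $\beta_p-\alpha_p=j-i\eta\ge3/4$.

Let the constant $\rho\le1$ be at most every distance between layout points. Let the constant $\Delta$ exceed the diameter of the layout by at least 1. Let $\Omega\ge1$ be a polynomially bounded integer that bounds the total weight apart from $W$.

Take $\lambda\le\rho$ to be the inverse of a polynomially bounded integer. Choose it small enough for Step 2, for $L=\sum_sL_s\le\rho/10$, and for every weighted point to lie within a small constant distance of its layout point. This distance is at most $\rho/10$, and it preserves the strict inequalities of Proposition 4(a) and (b) with room to spare. Finally, set $W=100\,\Omega^3\Delta/\lambda^2$.

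*Step 2: standard selections.* For $u\in\operatorname{conv}(D)$, let $S(u)$ consist of the points $s+\lambda u_se_1$, one for each site. Each selector is served by the center on its own segment. The selectors thus cost

$$WL+\lambda\sum_s\sum_{t\in D_s}\omega_{s,t}|u_s-t| .$$

A test point of $p=p_{ij\sigma}$ is served by the center of $a_i$ or by that of $b_j$. For a vector $x$ of norm $r>0$,

$$0\le\|x+\tau e_1\|-r-\tau\langle x,e_1\rangle/r\le\tau^2/(2r).$$

Up to second-order terms, the two distances are therefore

$$r_p+\lambda\alpha_p(u_{a_i}-\theta)/r_p\qquad\text{and}\qquad r_p+\lambda\beta_p(u_{b_j}-\theta)/r_p .$$

Using $2\min(a,b)=a+b-|a-b|$, the weighted cost of the test point is, to the same order,

$$2r_p^2\omega_{p,t}+\lambda\omega_{p,t}\Big(\alpha_pu_{a_i}+\beta_pu_{b_j}-(\alpha_p+\beta_p)\theta-|\ell_p(u)-t|\Big).$$

The total error is $\lambda^2$ times a polynomially bounded quantity whose bound depends on neither $\lambda$ nor $W$. For $\lambda$ small enough, an explicit rational $C_0$ therefore satisfies

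$$\big|\operatorname{cost}(S(u))-C_0-\lambda\Phi(u)\big|\le\lambda/10\qquad\text{for all }u\in\operatorname{conv}(D). \tag{4}$$

*Step 3: arbitrary selections.* Let $S\subset\mathbb R^3$ have at most $2k$ points. We claim that some standard selection costs at most $\operatorname{cost}(S)+\lambda/10$. Standard selections cost at most $WL+\Omega\Delta$, so we may assume that $S$ does too.

Put $\gamma=\Omega\Delta/W=\lambda^2/(100\,\Omega^2)\le\rho/10$. The distances from the anchors to $S$ sum to at most $L+\gamma\le\rho/5$. The nearest center of each anchor is thus within $3\rho/10$ of the anchor's site. The $2k$ balls of this radius around the sites are disjoint. So each contains exactly one center $c_s$, which serves both anchors of $s$.

Let $d_s$ be the distance from $c_s$ to $I_s$. By Lemma 2 in the Appendix, the distances from $c_s$ to the two anchors sum to at least $\sqrt{L_s^2+4d_s^2}$. Hence $\sqrt{L_s^2+4d_s^2}\le L_s+\gamma$. This gives $4d_s^2\le\gamma(2L_s+\gamma)\le\gamma$, and so $d_s\le\lambda/(10\,\Omega)$.

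Move each $c_s$ to its nearest point on $I_s$. The part of the cost weighted by $W$ does not increase, and the rest increases by at most $\lambda/10$. This proves the claim.

By (4), a $k$-clique gives $2k$ selectors of cost at most $C_0+0.1\lambda$. Without a $k$-clique, every selection costs at least $C_0+0.8\lambda$.

*Step 4: removing the weights.* Let $N_0$ be the number of weighted points, and let $R=\lceil10(N_0\Delta+1)/\lambda\rceil$. Replace each point $x$ of weight $\omega$ by $\lfloor R\omega\rfloor+1$ points of the line $x+\mathbb Re_1$, including $x$ itself. These form the set $E$, whose size $N$ is polynomially bounded. Use an inverse polynomial spacing, so small that all points are distinct, each is within $1/N$ of its original, and the inequalities of Proposition 4(b) persist.

Projecting the centers onto $\operatorname{conv}(E)$ does not increase their cost. For nonempty $S\subset\operatorname{conv}(E)$, the cost on $E$ differs from $R$ times the weighted cost by at most $N_0\Delta+1\le R\lambda/10$. The two cases thus give costs of at most $R(C_0+0.2\lambda)$ and at least $R(C_0+0.7\lambda)$. As $R\lambda\ge10$, item 3 holds with $B=\lceil R(C_0+0.2\lambda)\rceil$.

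*Step 5: the shape of $E$.* Every point of $E$ is a layout point moved slightly along $e_1$. By Proposition 4(b), $E$ is $\delta$-flat with $\nu=e_3$. A nonzero vector $x\ge0$ has $\langle e_3,x\rangle\ge\|x\|/3>\delta\|x\|$. So $E$ is a Pareto front.

Moves along $e_1$ do not change the forms $z-\kappa y$. For $|\kappa|\le1/4$, such a form has the positive weight vector

$$e_3-\kappa e_2=\tfrac13(1-2\kappa,\ 2+2\kappa,\ 2-\kappa).$$

The points coming from $a_1,\dots,a_k$ lie on one segment of $\mathbb Re_1$. Item 2 now follows from Proposition 4(c). ∎

**Corollary 2.** *On 3d fronts satisfying items 1 and 2, p-median and k-medoids are W[1]-hard with parameter $K$. An algorithm for either problem with running time $g(K)\cdot(\text{input length})^{o(K)}$, for a computable $g$, would solve $k$-Clique in time $g'(k)n^{o(k)}$ for a computable $g'$. For p-median, this also holds when centers may lie anywhere in $\mathbb R^3$.*

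This follows from Theorem 2, since Clique is W[1]-hard [6], $K=2k$, and $c$ is absolute.

## 6 Discussions

### 6.1 Importance of hypotheses

**Convexity.** By Theorem 2, convexity cannot be replaced by closeness to a plane, or by being the union of two convex fronts.

**The sign of the weights.** Theorem 1 applies if every point minimizes a positive weighted sum, and also if every point maximizes one. In Theorem 2, every point does one or the other. In particular, the hard instances lie on the boundary of their convex hull, so convex position alone is insufficient. Proposition 1 uses the common sign to ensure that its path ends at $x$.

**Three objectives.** The vectors $\frac12(1,1,-1,-1)$, $\frac12(1,-1,1,-1)$ and $\frac12(1,-1,-1,1)$ embed $\mathbb R^3$ isometrically in the zero-sum hyperplane of $\mathbb R^4$. Every finite subset of this hyperplane is a convex front. Corollary 2 thus holds for convex fronts with four objectives.

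**The exponent $\sqrt K$.** Planar p-median with penalties is an instance of (2) on a convex front. The reduction of [5] shows that an exponent in $o(\sqrt K)$ for it would give an exponent in $o(k)$ for $k\times k$ Grid Tiling, and hence for $k$-Clique [6].

### 6.2 Relations with the p-center problem

With two objectives, p-median and min-max p-center are both polynomial. With three, they behave differently, because p-center needs no convexity. The following statement adapts the standard slab technique (see [1]). It does not cover the sum-of-radii variant of [7].

**Proposition 6.** *On any 3d Pareto front, the discrete min-max p-center problem can be solved with $N^{O(\sqrt K)}$ arithmetic operations.*

**Proof.** The difference $x$ of two points of $E$ has coordinates of both signs, so $|x^1+x^2+x^3|\le\sqrt2\|x\|$. Projecting along $(1,1,1)$ therefore divides distances by at most $\sqrt3$.

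Assume $K<N$, and test each of the $O(N^2)$ possible radii $r>0$. Tile the projection plane with half-open squares of side $r/3$. Two points of $E$ in one square are within distance $r$. A ball of radius $r$ reaches only the $7\times7$ block of squares around its center. If $K$ balls suffice, at most $49K$ squares are therefore nonempty. A minimum cover also has at most 49 centers per square, since these could be replaced by one point from each nonempty square of the block.

Give each nonempty square a variable, namely its set of centers, with $N^{O(1)}$ possible values. Each covering constraint involves one block. Group the rows into bands of six, and classify the bands by their index modulo $\lceil\sqrt K\rceil$. Some class contains $O(\sqrt K)$ nonempty squares. Guess their variables. The remaining squares form independent strips of height $O(\sqrt K)$, each solved by a left-to-right dynamic program with $N^{O(\sqrt K)}$ states. ∎

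### 6.3 Applications to three-objective optimization

Theorem 1 applies to any finite sample of the Pareto front of a convex program with three objectives. It also gives optimal subsets for the inverted generational distance, provided that the reference points and the candidates together form a convex or concave front.

For all $K$, the bound is $2^{O(\sqrt N\log N)}$. In general metrics, the algorithm of [10] takes $1.89^N N^{O(1)}$ time.

For rational input, exact comparisons of sums of square roots can be avoided. The function $\varphi_x(r)=2^{-b}\lfloor2^br\rfloor$ is nondecreasing. Theorem 1 then solves p-median within an additive error $N2^{-b}$, with a bit overhead polynomial in $b$ and in the input length.

## 7 Conclusion and perspectives

On convex or concave 3d fronts, the clusters of any selection lie in connected regions of a surface. This takes the place of the interval property, and it gives an exact $N^{O(\sqrt K)}$ algorithm for problem (2). One segment of unsupported points destroys this structure. Even on an almost planar front, $2k$ representatives then suffice to encode $k$-Clique.

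The constant in the exponent of Algorithm 1 is large, and a practical version remains to be designed. Another question concerns free centers, as in k-means. Such centers need not be supported, so Proposition 1 does not apply to them even on a convex front.

## Appendix: Proofs of the intermediate results

### Proof of Proposition 2

Join two pieces when one lies in the closure of the other. Choose a point in each piece and draw the edges as straight segments. The pieces are convex, so this drawing lies in $\Sigma$ and has no crossings. The graph is therefore planar.

A connected union of pieces induces a connected subgraph. By Proposition 1, every cell $V_S(s)$ thus induces a connected subgraph. Add edges to obtain a plane triangulation $H$.

Fix $s\in E$, and let $B(v)=\{t\in E:t<_vs\}$. For $s\in S$, we have $v\in V_S(s)$ if and only if $B(v)\cap S=\emptyset$. Draw an arc from $v$ to each neighbor $v'$ with $B(v')\subseteq B(v)$. No arc leaves a cell of $s$. It suffices to show that every vertex has a directed path to $s$, since a backward search from $s$ then yields $T_s$.

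We use induction on $|B(v)|$. For $S=E\setminus B(v)$, the cell $V_S(s)$ is $\{v':B(v')\subseteq B(v)\}$. It is connected and contains $v$ and $s$. Follow a path from $v$ to $s$ inside it, stopping at $s$ or at the first vertex $v'$ with $B(v')\subsetneq B(v)$. The part followed is a directed path. In the second case, the induction hypothesis applies to $v'$. ∎

### Proof of Proposition 4

Write $\tau_p=w_p-j=\eta/(8\xi_p)\in(0,1/6]$. The numbers $w_p$ are distinct, larger than 1, and independent of $\eta$ and $\varepsilon$. We choose $\eta$ first and $\varepsilon$ second.

*(a)* We have $|\xi_p-i\eta|=\eta/4$, so $a_i$ is strictly the nearest of $a_1,\dots,a_k$. Next,

$$\|p-b_l\|^2-\|p-a_i\|^2=(\xi_p-l)^2-2lw_p+\varepsilon^2l^2+2hz_p+h^2-\eta^2/16 .$$

By (3), this vanishes for $l=j$. Up to a term independent of $l$, it equals $(l-\xi_p-w_p)^2+\varepsilon^2l^2$. Since $0<\xi_p+w_p-j\le1/4+1/6<1/2$, the index $j$ is its unique minimizer for small $\varepsilon$.

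*(b)* Two sites of the same family have the same height $z$. Sites of different families differ in height by $\delta/2$ and are at distance at least $3/4$. As $\varepsilon\to0$, all heights stay bounded, while the distance from a port to any other layout point tends to infinity.

*(c)* Map each layout point to $(w,\zeta)=(\varepsilon y,\ 2hz+h^2-\eta^2/16)$. As $\varepsilon\to0$, the sites tend to $(0,\pm h^2-\eta^2/16)$. A port with index $j$ tends to

$$\big(w_p,\ 2jw_p-j^2+\psi_j(\tau_p)\big),\qquad\text{where }\psi_j(\tau)=2j\xi-\xi^2\text{ and }\xi=\frac\eta{8\tau}.$$

On the interval spanned by the $\tau_p$, we have $\xi\le1/4$, and so $\psi_j''=(4j\xi-6\xi^2)/\tau^2>0$. Moreover, $\psi_j$ and $\psi_j'$ tend to 0 with $\eta$.

Consider the line of slope $\kappa_p=2j+\psi_j'(\tau_p)$ through the limit of $p$. By strict convexity, the limits of the other ports with index $j$ lie strictly above it. As $\eta\to0$, the line tends to $\zeta=2jw-j^2$. The height above it of a port $p'$ with index $j'\ne j$ tends to $(w_{p'}-j)^2-(w_{p'}-j')^2>0$. For a site, this height tends to $j^2\pm h^2>0$.

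Fix $\eta$ so that all these heights are positive. For small $\varepsilon$, the port $p$ then minimizes $\zeta-\kappa_pw$ over the layout. Equivalently, it minimizes $z-\kappa y$ with $\kappa=\varepsilon\kappa_p/(2h)$, which tends to 0.

For small $\varepsilon$, (3) gives $z_p>0$ for every port, so each $b_j$ minimizes $z$. Also $z-\delta y$ is zero at the $a_i$ and negative at all other layout points.

All three properties are decidable for rational $\eta,\varepsilon$, so suitable values can be found by enumeration. ∎

### Proof of Lemma 1

Let $\kappa_1\le\kappa_2$ be the first and last slopes of the interpolant. Give each interior node half of the slope increase at that node. The remaining function is affine, with slope $\kappa=(\kappa_1+\kappa_2)/2$. Give weight $|\kappa|$ to $\min\Lambda$ if $\kappa\ge0$, and to $\max\Lambda$ otherwise. The total weight is $(\kappa_2-\kappa_1)/2+|\kappa|=\max(|\kappa_1|,|\kappa_2|)$. ∎

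### Distance to a segment

**Lemma 2.** *If a point is at distance $d$ from a segment of length $L$, its distances to the two endpoints sum to at least $\sqrt{L^2+4d^2}$.*

**Proof.** If the point projects into the segment, the sum is $\sqrt{t^2+d^2}+\sqrt{(L-t)^2+d^2}$ for some $t$, and this is smallest at $t=L/2$. Otherwise, the sum is at least $d+\sqrt{L^2+d^2}$, whose square is at least $L^2+4d^2$. ∎

### Proof of Theorem 2 for k-medoids

Keep the selectors, with weight 0, and the test points, with weight $\omega_{p,t}$. The anchors of $s$ are now the two points $s+(\lambda\bar u_s\pm\rho_0)e_1$, each with weight $q_s/(2\lambda)$. The constant $\rho_0$ is less than half the displacement allowed in Step 1, and satisfies $2\rho_0^2\sum_sq_s\le(\rho^2/4)\min_sq_s$.

Under a standard selection $S(u)$, the anchors of $s$ cost exactly $q_s\rho_0^2/\lambda+\lambda q_s(u_s-\bar u_s)^2$. Up to terms in $\lambda^2$, the two squared distances of a test point are

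$$r_p^2+2\lambda\alpha_p(u_{a_i}-\theta)\qquad\text{and}\qquad r_p^2+2\lambda\beta_p(u_{b_j}-\theta).$$

As in Step 2, Proposition 5 gives $|\operatorname{cost}(S(u))-C_0-\lambda\operatorname{viol}(u)|\le\lambda/10$ for all $u\in D$. Here $C_0$ is rational, and $C_0-\rho_0^2\sum_sq_s/\lambda$ has a polynomial bound independent of $\lambda\le1$.

Consider any other selection of at most $2k$ weighted points. There are two cases.

- Some site $s$ has no selected selector or anchor. Its anchors then cost at least $q_s\rho^2/(4\lambda)\ge2\rho_0^2\sum_{s'}q_{s'}/\lambda$.
- Each site has exactly one selected point, and one of these is an anchor. The anchors of each site $s$ then cost at least $q_s\rho_0^2/\lambda$, and twice that amount where an anchor is selected.

In both cases, the cost exceeds $\rho_0^2\sum_sq_s/\lambda$ by at least $\rho_0^2\min_sq_s/\lambda$. For a small enough inverse polynomial $\lambda$, it is larger than $C_0+\lambda$.

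Remove the weights as in Step 4, and map each center in $E$ to its original point. The cost on $E$ differs from $R$ times the weighted cost by at most $N_0\Delta^2+4\Delta$. Taking $R=\lceil10(N_0\Delta^2+4\Delta)/\lambda\rceil$ gives the same gap as before. Step 5 is unchanged. ∎
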